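# A Gap in the Number of Outputs of Optimal Private Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**—Lin and Kifer showed that under a conic privacy definition, such as pure differential privacy, an optimal algorithm needs no more outputs than there are inputs. We ask which other definitions have this property, or nearly have it. Consider definitions that impose one symmetric, closed, convex, post-processing-invariant rule on all neighboring datasets, where a dataset has $d$ records with $q$ values each and $n=q^d\ge5$. We prove that every such definition other than pure differential privacy needs at least $dq^{d-1}\lfloor q^2/4\rfloor>n$ outputs to maximize some utility measure exactly. This bound is best possible up to an additive $n$. In the local model ($d=1$), the number of outputs needed is therefore either at most $n$ or at least $\lfloor n^2/4\rfloor$. We also prove a converse to Lin and Kifer's theorem for all closed, convex, post-processing-invariant definitions on a finite domain: the conic ones are exactly those that retain optimal algorithms with linearly independent rows under every additional conic constraint.

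## 1 Introduction

The designer of a privacy-preserving algorithm must choose both its set of outputs and their probabilities. It helps to know in advance how large the set has to be. Lin and Kifer [1] proved that if privacy is a conic constraint on each output separately, then $n$ possible inputs call for at most $n$ outputs, for a broad class of utility measures. They also gave a two-input example in which $(\epsilon,\delta)$-differential privacy needs more.

Many relaxations of differential privacy have been proposed since. Could a well-chosen one keep the bound $n$, or at least stay close to it?

Earlier results concern particular constraints. Kairouz, Oh and Viswanath [2] showed that $n$ outputs suffice for pure local privacy, and that a four-output algorithm is optimal for $(\epsilon,\delta)$-privacy on two inputs. The $(0,\delta)$-private algorithms have extreme points with more outputs than inputs [3], and these extreme points are classified for $n\le3$ [4]. In information design, $m$ constraints on expectations cost at most $m$ extra outputs [5]. That bound is attained by suitably constructed constraints [6] and has been applied to approximate differential privacy [7]. To our knowledge, no lower bound was known that holds for every relaxation.

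We give one, for rules that are symmetric and closed under post-processing, mixing and limits. On $n\ge5$ inputs in the local model, any such rule other than pure differential privacy raises the worst-case number of outputs to at least $\lfloor n^2/4\rfloor$, and the constant $1/4$ is sharp. This covers approximate, Rényi, concentrated and Gaussian differential privacy. The bound concerns exact optimality, and we do not estimate how much utility is lost with fewer outputs.

Section 2 fixes notation and Section 3 introduces pairwise privacy definitions. Section 4 studies their geometry. Section 5 proves the lower bound and its sharpness, for any number of records. Section 6 drops the pairwise assumption and characterizes the conic definitions.

## 2 Notation and Terminology

Let $\mathbb I$ be a set of $n<\infty$ inputs. As in [1], an algorithm $\mathfrak M$ is a countable family of *rows* $x_\omega=P(\mathfrak M(\cdot)=\omega)\in\mathbb R^n_{\ge0}$ with sum $\vec1$. Its number of outputs is its number of nonzero rows. We write $|x|$ for the $L_1$ norm and $\vec1_S$ for the indicator vector of $S\subseteq\mathbb I$. The *mixture* $\mathfrak M_1\oplus_p\mathfrak M_2$ has the rows of $\mathfrak M_1$ multiplied by $p$ and those of $\mathfrak M_2$ multiplied by $1-p$.

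**Definition 2.1** (Regular Privacy Definition). *A nonempty set $\mathfrak{Priv}$ of algorithms is* regular *if it is closed under post-processing, under mixtures, and under limits in which the output distribution of each input converges in total variation.*

The first two requirements correspond to the privacy axioms of [8]. A *privacy cone* is a closed convex cone in $\mathbb R^n_{\ge0}$ containing $\vec1$. A definition is *conic* if it consists of all algorithms whose rows lie in a given privacy cone.

A function is *sublinear* if it is convex and positively homogeneous. A *branching utility measure* [1], [8] has the form
$$\mu_g(\mathfrak M)=\sum_\omega g(x_\omega),$$
with $g$ continuous and sublinear on $\mathbb R^n_{\ge0}$.

**Definition 2.2** (Output Number). *$N(\mathfrak{Priv})$ is the least $N$ such that every branching utility measure is maximized over $\mathfrak{Priv}$ by an algorithm with at most $N$ outputs. It is $\infty$ if there is no such $N$.*

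By [1, Theorem 4.4], under a conic definition every branching measure has a maximizer with linearly independent rows. In that case $N(\mathfrak{Priv})\le n$.

For a regular definition, the members with at most $N$ rows form a compact set of matrices. So $N(\mathfrak{Priv})>N$ means that for some $g$ they all fall short of the optimum by a fixed positive amount. By uniform approximation, this $g$ can be taken to be a maximum of finitely many linear functions. Our lower bounds are thus witnessed by finite Bayesian decision problems.

## 3 Pairwise Privacy Definitions

Most variants of differential privacy compare the output distributions of two neighboring datasets at a time.

**Definition 3.1** (Pairwise Privacy Definition). *A* pair rule *$R$ is a regular privacy definition on two inputs that is invariant under exchanging them. For a graph $G$ on $\mathbb I$, $\mathfrak{Priv}(R,G)$ is the set of algorithms whose restriction to every edge of $G$ belongs to $R$.*

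The *ratio* of a row $(u,v)$ is $u/v$. For $1\le a<\infty$ let
$$C_a=\{(u,v)\in\mathbb R^2_{\ge0}:u\le av,\ v\le au\},$$
and let $C_\infty=\mathbb R^2_{\ge0}$.

**Definition 3.2** (Pure Rule). *$R$ is* pure *if, for some $a\in[1,\infty]$, it consists of all algorithms with rows in $C_a$.*

A pure rule gives $\epsilon$-differential privacy [9] with $\epsilon=\ln a\in[0,\infty]$. The usual relaxations are pair rules that are not pure. Examples are $(\epsilon,\delta)$-privacy with $0<\delta<1$, and finite-order Rényi, zero-concentrated and Gaussian privacy with positive parameters. Each is a family of upper bounds on $f$-divergences, and each allows arbitrarily large ratios while forbidding release of the input.

On very small domains, purity is not needed for the bound $n$.

**Example 3.3.** Let $\mathfrak Z$ have rows $(\frac12,0)$ and $(\frac12,1)$, and let $\mathfrak Z'$ be its mirror image. Let $R$ consist of the $\mathfrak M$ with $\mu_g(\mathfrak M)\le\max\{\mu_g(\mathfrak Z),\mu_g(\mathfrak Z')\}$ for all $g$. This is a pair rule, and every branching measure is maximized by $\mathfrak Z$ or $\mathfrak Z'$. It is not conic, because it has rows on both axes but excludes the identity algorithm (take $g=|u-v|$).

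## 4 Geometric View of a Pair Rule

In this section we represent algorithms by measures, following Blackwell [10], and find a supporting constraint for a rule that is not pure.

Let $\Delta=\{x\ge0:|x|=1\}$, in the dimension given by context. For $x\ne0$ let $\hat x=x/|x|$, and let $[x]$ be the point mass of weight $|x|$ at $\hat x$. Put $[0]=0$. We identify an algorithm with $\sum_\omega[x_\omega]$ and write $\nu(f)=\int f\,d\nu$, so that $\mu_g(\nu)=\nu(g)$.

An *experiment* is a finite Borel measure $\nu$ on $\Delta$ with $\int x\,d\nu=\vec1$. For an edge $e=(i,j)$ and any finite measure $\nu$, put $x_e=(x_i,x_j)$ and $\nu_e=\int[x_e]\,d\nu(x)$. Measures carry the weak topology.

Write $\nu\preceq\nu'$ if $\nu(g)\le\nu'(g)$ for all continuous sublinear $g$. Post-processing moves down in this order, and restriction to an edge preserves the order. We use the dilation theorem [11]: $\nu\preceq\nu'$ if and only if $\nu'=\int T_x\,d\nu(x)$ for a Markov kernel $T$ in which $T_x$ has mean $x$.

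For a pair rule $R$, let $\bar R$ be the set of two-input experiments $E$ with $E(g)\le\sup_R\mu_g$ for every continuous sublinear $g$. This set is compact, convex, symmetric and closed downward under $\preceq$.

**Lemma 4.1.** *An algorithm with finitely many rows that lies in $\bar R$ lies in $R$.*

*Proof:* The $k$-row matrices in $R$ form a compact convex set. If $\mathfrak M$ has $k$ rows and is not in this set, some functional $\sum_{\omega\le k}c_\omega\cdot x_\omega$ is larger at $\mathfrak M$ than its maximum $V$ over the set. Let $g(x)=\max_\omega c_\omega\cdot x$. Any member of $R$ can be post-processed by sending each output to a maximizing index. Hence $\sup_R\mu_g\le V<\mu_g(\mathfrak M)$. □

Let $\mathcal P_N$ be the compact set of members of $\mathfrak{Priv}(R,G)$ with at most $N$ outputs, viewed as measures.

**Lemma 4.2.** *Suppose $N(\mathfrak{Priv}(R,G))\le N$, and let $\nu$ be an experiment with $\nu_e\in\bar R$ for every edge $e$. Then $\nu\preceq\int\eta\,d\pi(\eta)$ for some probability measure $\pi$ on $\mathcal P_N$.*

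*Proof:* Partition $\Delta$ into finitely many small cells and merge the mass of $\nu$ in each cell into one row. The result is $\preceq\nu$, so it is private by Lemma 4.1. Letting the cells shrink gives $\nu(g)\le\max_{\eta\in\mathcal P_N}\eta(g)$ for every continuous sublinear $g$.

The expression $\int\eta(g)\,d\pi-\nu(g)$ is affine in $g$, and it is affine and continuous in $\pi$, which ranges over a compact convex set. The minimax theorem [12] therefore lets us exchange $\inf_g$ and $\max_\pi$. This gives one $\pi$ that works for all $g$. □

For the rest of this section and in the lower-bound proof, $a\in[1,\infty]$ is the least value such that all rows of members of $R$ lie in $C_a$. Members of $\bar R$ are also supported in $C_a$, as testing with $(u-av)_+$ shows when $a<\infty$. Call $R$ *disclosing* if some member has a row with exactly one zero entry. If $R$ is not disclosing, no member of $\bar R$ has mass on an axis: merge the remaining mass and apply Lemma 4.1.

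We write randomized response with ratio $b$, performed with probability $\lambda$, as
$$W(\lambda,b)=\lambda\Big[\frac{(b,1)}{b+1}\Big]+\lambda\Big[\frac{(1,b)}{b+1}\Big]+(1-\lambda)[(1,1)].$$
For $b=\infty$ the first two vectors are $(1,0)$ and $(0,1)$. If $1\le b<a$, or if $b=\infty$ and $R$ is disclosing, then
$$W(\lambda,b)\in R\quad\text{for all sufficiently small }\lambda>0.\tag{1}$$
To see this, take a member of $R$ with a row of ratio $b'\ge b$ and mix it equally with its mirror image. Keep that row and its mirror image, and merge the others. This gives some $W(\lambda',b')$ with $\lambda'>0$, and $W(\lambda,b)$ is a post-processing of it for $\lambda\le\lambda'$.

**Definition 4.3** (Budget). *A* budget *is a symmetric Borel sublinear function $\ell:C_a\to[0,\infty]$ with $E(\ell)\le1$ for all $E\in\bar R$. An $E\in\bar R$ is* tight *if $E(\ell)=1$. A linear function $h$* supports *$\ell$ at a ratio if $h\le\ell$ on $C_a$, with equality on the ray of that ratio. The ratio is* exposed *if $h$ can be chosen with equality only on that ray.*

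**Lemma 4.4.** *Let $R$ be neither pure nor disclosing. There are a budget $\ell$, continuous from $C_a\cap\Delta$ to $[0,\infty]$, a tight $E$, and numbers $0<s<r<\infty$ such that:*

(i) *$E$ has an atom at every rational ratio in $(1/a,a)$;*

(ii) *$r$ and $s$ are exposed, and some linear function supports $\ell$ at $s^2/r$;*

(iii) *if $a<\infty$, then $1\le s<r\le a$.*

*Proof:* Since $R$ is not pure, $a>1$.

**Step 1:** We find $P=W(\lambda_0,b)\notin R$ with $b\in(1,a)$ rational.

If $a<\infty$, every algorithm with rows in $C_a$ is a post-processing of $W(1,a)$. Hence $W(1,a)\notin R$, and by closedness we can take $\lambda_0=1$ and $b$ near $a$.

If $a=\infty$, let $\theta>0$ be the supremum over $R$ of the total variation distance between the two output distributions. Since $W(\theta/2,\infty)\notin R$, we can take $\lambda_0=\theta/2$ and $b$ large.

**Step 2:** We construct $E$ and $\ell$. List the rationals in $[1,a)$ as $b_1=1,b_2,\dots$. By (1), choose $F_k=W(\lambda_k,b_k)\in R$ with $\lambda_k>0$. Put
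$$F=\sum_{k\ge1}2^{-k}F_k\in\bar R,\qquad E_p=(1-p)F+pP.$$
Let $p^*$ be the largest $p\in[0,1]$ with $E_p\in\bar R$. Lemma 4.1 gives $p^*<1$, so $E=E_{p^*}$ satisfies (i).

Take $p_j\downarrow p^*$ with $p_j>p^*$, and continuous sublinear $\ell_j$ with $E_{p_j}(\ell_j)>\sup_R\mu_{\ell_j}$. After symmetrizing and subtracting a multiple of $u+v$, we may assume that $\ell_j$ is symmetric, nonnegative and zero at $(1,1)$. The supremum is positive, since otherwise $\ell_j$ would vanish at every ratio $b_k$ and $E_{p_j}(\ell_j)$ would be $0$. Scale $\ell_j$ so that the supremum is $1$.

Parametrize $C_a\cap\Delta$ by $t=u-v\in[-\tau,\tau]$. Each $\ell_j$ is even and convex in $t$. The inequalities $F_k(\ell_j)\le1$ bound these functions uniformly on compact subsets of $(-\tau,\tau)$. A subsequence therefore converges on $(-\tau,\tau)$ to a finite, even, convex function $\ell$. Extend $\ell$ to $\pm\tau$ by its monotone limits, and to $C_a$ by homogeneity.

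We have $\ell\le\liminf\ell_j$ everywhere on $C_a$, so $\ell$ is a budget by Fatou's lemma. Since $0\le F_k(\ell_j)\le1$, dominated convergence in $k$ gives $E(\ell)=\lim E_{p_j}(\ell_j)\ge1$. Thus $E$ is tight.

**Step 3:** We choose $r$ and $s$. For $c>0$, the minimizers of $\ell(t)-ct$ on $[-\tau,\tau]$ are nonnegative. For all but countably many $c$ the minimizer is unique, and then its ratio is exposed.

Let $a<\infty$. Since $\ell(\tau)>0$, the minimizer is below $\tau$ for small $c$. It tends to $\tau$ as $c\to\infty$. This gives exposed ratios $1\le s<r\le a$. The ratio $s^2/r$ is interior, and so has a supporting function, unless $s=1$ and $r=a$. In that case it equals $1/r$, which is exposed by symmetry.

Let $a=\infty$. The total variation of $E$ is at most $\theta/2$, because this holds for both $F$ and $P$. Since $E$ is tight, $\ell$ is not a multiple of $|t|$. Choosing $c$ strictly between two slopes of $\ell$ on $(0,1)$ gives an exposed ratio $r\in(1,\infty)$. Take $s=1/r$. The ratio $s^2/r$ is interior. □

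## 5 Cuts and the Number of Outputs

Fix a partition $\mathbb I=A\cup B$. Let $H$ be the set of edges of $G$ that cross it, each written $(i,j)$ with $i\in A$. Assume that the graph $(\mathbb I,H)$ is connected, and let $\deg$ denote degree in this graph. A vector $u\vec1_A+v\vec1_B$ is called *flat*.

We will build an experiment that exhausts a budget on every edge of $H$ and has one distinguished row for each such edge. Dropping some of those rows, but not all, would spend the budget unevenly. The next lemma completes the distinguished rows with mass that cannot repair such an imbalance, even after it is refined.

**Lemma 5.1.** *Suppose $N(\mathfrak{Priv}(R,G))\le N$. Let $\ell$ be a budget and $E$ be tight. Let $\xi$ be a finite measure on $\Delta$ such that*

- *$\xi_e$ is the same measure $\sigma$ for all $e\in H$, and $E-\sigma$ is nonnegative;*
- *for each other edge $f$ of $G$, $\xi_f+c[(1,1)]\in\bar R$ for some $c\ge0$.*

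*Then there are a probability measure $\pi$ on $\mathcal P_N$ and a decomposition $\int\eta\,d\pi=\xi'+\zeta$ into nonnegative measures such that:*

(i) *$\xi\preceq\xi'$, and $\xi'_e(\ell)=\sigma(\ell)$ for all $e\in H$;*

(ii) *for $\pi$-almost every $\eta$, $\eta_e(\ell)=1$ for all $e\in H$;*

(iii) *$\zeta$-almost every vector is flat or vanishes on $A$ or on $B$. If $R$ is not disclosing, $\zeta$-almost every vector is flat.*

*Proof:* The measures $J$ with $E-\sigma\preceq J$ and $\sigma+J\in\bar R$ form a nonempty compact set. Choose one that maximizes $J(\|\cdot\|_2)$. Put
$$\tilde J=\int[u\vec1_A+v\vec1_B]\,dJ(u,v),\qquad\nu=\xi+\tilde J.$$
For $e\in H$ we have $\nu_e=\sigma+J\in\bar R$. Every input lies on such an edge, so $\nu$ is an experiment. On any other edge $f$, the measure $\tilde J_f$ is a multiple of $[(1,1)]$. Only one such multiple completes $\xi_f$ to an experiment, so $\nu_f\in\bar R$ as well.

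Lemma 4.2 gives $\nu\preceq\nu'=\int\eta\,d\pi$. Let $T$ be a corresponding dilation, and put $\xi'=\int T_x\,d\xi$ and $\zeta=\int T_x\,d\tilde J$. For $e\in H$,
$$E\preceq\sigma+J\preceq\sigma+\zeta_e\preceq\xi'_e+\zeta_e=\nu'_e\in\bar R.$$
By Jensen's inequality, the integral of $\ell$ does not decrease along this chain. It starts at $1$ and ends at most at $1$, which proves (i). It also proves (ii), since $\eta_e(\ell)\le1$ for every $\eta$.

The chain shows that $\zeta_e$ was a candidate for $J$, so $\zeta_e(\|\cdot\|_2)\le J(\|\cdot\|_2)$. Hence the triangle inequality
$$\int\|y_e\|_2\,dT_x(y)\ge\|x_e\|_2$$
is an equality for $\tilde J$-almost every $x$. For these $x$ and $T_x$-almost every $y$, the pair $y_e$ is a nonnegative multiple of $x_e$ for every $e\in H$.

If $x$ is strictly positive, connectivity makes $y$ a multiple of $x$, and so $y$ is flat. Otherwise $x$ vanishes on one side, and so does $y$. The second case has measure zero when $R$ is not disclosing. □

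**Theorem 5.2.** *Let $R$ be a pair rule that is not pure. If the graph $(\mathbb I,H)$ is connected and remains so after deleting any one edge, then $N(\mathfrak{Priv}(R,G))\ge|H|$.*

*Proof:* Suppose the output number is $N<|H|$. Step 1 treats disclosing rules, and Steps 2–4 treat all others.

**Step 1:** Let $R$ be disclosing, and let $\delta$ be the largest $\lambda$ with $W(\lambda,\infty)\in R$. Then $\delta>0$ by (1), and $\delta<1$ because $R$ is not pure. Let $\chi(u,v)=u+v$ if $uv>0$, and $\chi(u,v)=0$ otherwise.

Symmetrizing a member of $\bar R$ and merging its mass off the axes produces some $W(\lambda,\infty)\in R$. It follows that $\ell=(u+v-\chi)/(2\delta)$ is a budget and that $E=W(\delta,\infty)$ is tight. Put
$$\xi=m\Big(\sum_{(i,j)\in H}[\vec1_{\{i,j\}}]+\sum_{i\in\mathbb I}(n-\deg i)[\vec1_{\{i\}}]\Big).$$
On every edge of $H$ this restricts to
$$\sigma=m[(1,1)]+m(n-1)\big([(1,0)]+[(0,1)]\big).$$
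On every other edge it restricts to $mn([(1,0)]+[(0,1)])$. So Lemma 5.1 applies for small $m>0$.

Call a vector an *$e$-row* if its support is exactly the edge $e\in H$. Since $\xi'$ is a dilation of $\xi$, it is concentrated on such vectors and on vectors supported at one input. By part (i) of the lemma, $\xi'_e(\chi)=\sigma(\chi)>0$. We can therefore choose an $\eta\in\mathcal P_N$ that satisfies (ii), has an $e$-row for some $e$, and has only rows of the types just listed or those in (iii).

An $e$-row contributes to $\eta_f(\chi)$, for $f\in H$, exactly when $f=e$. Each other row contributes the same amount for all $f\in H$. Since $\eta_f(\chi)=2-2\delta$ for all $f\in H$, the algorithm $\eta$ has an $f$-row for every $f\in H$. This contradicts $N<|H|$.

**Step 2:** Now let $R$ be non-disclosing, and take $\ell,E,r,s$ from Lemma 4.4. Start from the vector $r\vec1_A+\vec1_B$. To *mark* an input, change its entry to $s$ if it is in $A$, and to $r/s$ if it is in $B$. An edge $(i,j)\in H$ then sees the following pairs.

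| Marked ends | Pair | Ratio |
|---|---|---|
| neither | $(r,1)$ | $r$ |
| $i$ only | $(s,1)$ | $s$ |
| $j$ only | $(r,r/s)$ | $s$ |
| both | $(s,r/s)$ | $s^2/r$ |

Let $z^i$ have only the input $i$ marked, and let $z^e$ have only the two ends of $e\in H$ marked. Put
$$\gamma=\sum_{e\in H}[z^e]+\sum_{i\in\mathbb I}(n-\deg i)[z^i].$$
Counting multiplicities, each input is marked in $n$ of these vectors. The ends of an edge of $H$ are marked together once, and the ends of any other edge are never marked together.

Choose positive rationals $s_k<r_k$ with $s_k\to s$ and $r_k\to r$. If $a<\infty$, require $1\le s_k<r_k<a$. Define $z^i_k$, $z^e_k$ and $\gamma_k$ from $r_k,s_k$ in the same way.

By the count above, $(\gamma_k)_e$ is the same for all $e\in H$. Its atoms lie at rational ratios in $(1/a,a)$, where $E$ has atoms. On any other edge, $\gamma_k$ restricts to a multiple of $[(1,1)]$ plus two mirror-image atoms of equal weight, one of them at the ratio $r_k/s_k<a$. By (1), Lemma 5.1 applies to $\xi=m_k\gamma_k$ for some $m_k>0$. Write its conclusion as
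$$\int\eta\,d\pi_k=m_k\gamma'_k+\zeta_k,\tag{2}$$
where $\gamma_k\preceq\gamma'_k$ and $\zeta_k$ is concentrated on flat vectors.

**Step 3:** We show that $\gamma'_k$ approaches $\gamma$. Let
$$Q=\{x\in\Delta:x_e\in C_a\text{ for all }e\in H\},\qquad L(x)=\sum_{e\in H}\ell(x_e).$$
The measures in (2) are supported on the compact set $Q$, and $L$ has finite integral under them. The function $L$ is lower semicontinuous on $Q$. It is finite and continuous at every atom of $\gamma$.

Let $z$ be one of the vectors $z^i,z^e$. For each $f\in H$, choose a linear $h_f$ supporting $\ell$ at the ratio of $z_f$, and exposing that ratio if it is $r$ or $s$. Put $h(x)=\sum_fh_f(x_f)$, so that $L\ge h$ on $Q$. If $L(x)=h(x)$, then $x_f$ is a multiple of $z_f$ for all but at most one $f\in H$. These edges connect $\mathbb I$ and $z$ is strictly positive, so $x=\hat z$.

Consequently $L-h$ has a positive lower bound outside any open neighborhood $U$ of $\hat z$. As $h$ is bounded, there is a constant $K_U$ with
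$$1+L\le K_U(L-h)\quad\text{on }Q\setminus U.\tag{3}$$

The dilation from $\gamma_k$ to $\gamma'_k$ spreads the atom $\hat z_k$ into a probability measure $T_k$ with mean $\hat z_k$. Lemma 5.1(i) gives $\gamma'_k(L)=\gamma_k(L)$, so Jensen's inequality is an equality at each atom. Hence
$$T_k(L-h)=(L-h)(\hat z_k)\longrightarrow0.$$
By (3), the integral of $1+L$ over $Q\setminus U$ under $T_k$ tends to $0$ for every $U$. Summing over the atoms gives
$$\gamma'_k(\Psi)\longrightarrow\gamma(\Psi)\tag{4}$$
for every Borel function $\Psi$ on $\{x\in Q:L(x)<\infty\}$ that is continuous at the atoms of $\gamma$ and satisfies $|\Psi|=O(1+L)$.

**Step 4:** We construct a $\Psi$ that violates (4). Choose $\alpha,\alpha'$ so that $\varphi(u,v)=\ell(u,v)-\alpha u-\alpha'v$ takes the same value at $(r,1)$, $(s,1)$ and $(r,r/s)$. This is possible because $s\ne r$. Then
$$\kappa:=\varphi(s,r/s)-\varphi(r,1)=\ell(r,1)+\ell(s,r/s)-\ell(s,1)-\ell(r,r/s)>0.$$
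For the inequality, subtract from $\ell$ a linear function exposing $s$. This leaves the four-term expression unchanged. Its last two terms become zero, its first becomes positive, and its second becomes nonnegative.

For $e\in H$ define
$$\psi_e(x)=\sum_{f\in H}\big(\varphi(x_f)-\varphi(x_e)\big).$$
This function vanishes at flat vectors and at every $z^i$, and $\psi_e(z^f)=\kappa$ for $f\ne e$. By Lemma 5.1(ii), $\pi_k$-almost every $\eta$ has $\eta_f(\varphi)=1-\alpha-\alpha'$ for all $f\in H$. Such an $\eta$ has $\eta(\psi_e)=0$ for all $e$.

The points $\hat z^e$ are distinct, since $f\mapsto\varphi(z^e_f)$ has its unique maximum at $e$. Give them disjoint open neighborhoods $U_e$ in $\Delta$, and set
$$\Psi(x)=\min\{\psi_e(x):e\in H,\ x\notin U_e\}.$$
On $U_f$ we have $\Psi=\min_{e\ne f}\psi_e$. At each $\hat z^i$, all the $\psi_e$ are continuous and vanish. So (4) applies, and $\gamma(\Psi)=|H|\kappa>0$.

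On the other hand, each $\eta\in\mathcal P_N$ has fewer than $|H|$ atoms, so it gives no mass to some $U_e$. Thus $\eta(\Psi)\le\eta(\psi_e)=0$ for $\pi_k$-almost every $\eta$. Since $\Psi$ vanishes at flat vectors, (2) gives $\gamma'_k(\Psi)\le0$ for every $k$. This contradicts (4). □

We now apply the bound to datasets of records and show that it is nearly attained.

**Theorem 5.3.** *Let $\mathbb I=\{1,\dots,q\}^d$ with $n=q^d\ge5$, and let $G$ join the datasets that differ in one record. Put $\beta=dq^{d-1}\lfloor q^2/4\rfloor$, which exceeds $n$.*

(i) *If $R$ is pure, then $N(\mathfrak{Priv}(R,G))\le n$.*

(ii) *For every other pair rule, $N(\mathfrak{Priv}(R,G))\ge\beta$.*

(iii) *There is a pair rule, not pure and independent of $q$ and $d$, with $N(\mathfrak{Priv}(R,G))\le\beta+n$.*

*Proof:* The inequality $\beta>n$ says $d\lfloor q^2/4\rfloor>q$. It holds when $q=2$ and $d\ge3$, when $q\in\{3,4\}$ and $d\ge2$, and when $q\ge5$. Part (i) is [1, Theorem 4.4].

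For (ii), let $A$ consist of the datasets with an even number of records in $\{1,\dots,\lfloor q/2\rfloor\}$. Then $(\mathbb I,H)$ is the $d$-th Cartesian power of the complete bipartite graph $K_{\lfloor q/2\rfloor,\lceil q/2\rceil}$. It is connected and has $\beta$ edges, each of which lies on a 4-cycle. Theorem 5.2 applies.

For (iii), we combine pure privacy with a bound on total variation, a combination studied in [13]. Fix $1<a<\infty$ and
$$\frac{a-1}{a+2}<\delta<\frac{a-1}{a+1}.$$
Let $R$ require rows in $C_a$ and total variation at most $\delta$. This rule is not pure, since it contains $W(\lambda,a)$ for small $\lambda$ but not for $\lambda=1$.

Call an edge *saturated* by a private algorithm if its total variation equals $\delta$. On a triangle of $G$, let $M_\omega$ and $m_\omega$ be the largest and smallest entries of the row $x_\omega$. Since $M_\omega\le am_\omega$, the three total variations add up to
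$$\sum_\omega(M_\omega-m_\omega)\le\frac{a-1}{a+2}\sum_\omega(M_\omega+2m_\omega)\le3\,\frac{a-1}{a+2}<3\delta.$$
So the saturated edges contain no triangle. The edges of $G$ split into $dq^{d-1}$ cliques on $q$ vertices. By Mantel's theorem, a triangle-free graph on $q$ vertices has at most $\lfloor q^2/4\rfloor$ edges. Hence at most $\beta$ edges are saturated.

We finish by counting binding constraints, as in [5]. Take a private algorithm with finitely many nonzero rows $x_\omega$. Consider the weights $w_\omega\ge0$ satisfying
$$\sum_\omega w_\omega x_\omega=\vec1,\qquad\sum_\omega w_\omega|x_{\omega,i}-x_{\omega,j}|\le2\delta\quad\text{for all edges }(i,j).$$
They form a polytope of private algorithms that contains the original one. Since $\mu_g$ is linear in $w$, some vertex is at least as useful. A vertex has at most $n+\beta$ nonzero coordinates, because there are $n$ equations and at most $\beta$ binding edge constraints.

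Merging the tail of a countable algorithm approximates its utility, and $\mathcal P_{n+\beta}$ is compact. The optimum is therefore attained in $\mathcal P_{n+\beta}$. □

In the local model, the least output number of a rule that is not pure thus lies between $\lfloor n^2/4\rfloor$ and $\lfloor n^2/4\rfloor+n$. Example 3.3 shows that the bound $n$ does not characterize pure privacy when $n=2$. We leave $n=3$ and $n=4$ open.

## 6 Linear Independence and Conic Definitions

Example 3.3 also shows that the literal converse of [1, Theorem 4.4] is false. The converse becomes true if linear independence must survive the addition of a conic constraint.

**Theorem 6.1.** *For a regular privacy definition $\mathfrak{Priv}$ on a finite domain, the following are equivalent.*

(i) *$\mathfrak{Priv}$ is conic.*

(ii) *For every privacy cone $C$ and every branching measure, the maximum over the members of $\mathfrak{Priv}$ with rows in $C$ is attained by one with linearly independent rows.*

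*Proof:* An intersection of privacy cones is a privacy cone, so (i) implies (ii) by [1, Theorem 4.4].

Assume (ii). Let $C_0$ be the set of nonnegative multiples of rows of members of $\mathfrak{Priv}$. Mixing and merging show that $C_0$ is a convex cone containing $\vec1$. We prove that every algorithm with rows in its closure is private. For an algorithm $\mathfrak M$ with rows $x_1,\dots,x_k$ and $t\in[0,1]$, let $\mathfrak M^t$ have rows $tx_i+(1-t)\vec1/k$.

**Step 1:** Suppose the rows of $\mathfrak M$ lie in $C_0$ and are linearly independent, but $\mathfrak M\notin\mathfrak{Priv}$.

For some $\lambda>0$, the algorithm with rows $\lambda x_1,\dots,\lambda x_k,(1-\lambda)\vec1$ is private. To obtain it, mix $k$ members containing multiples of the $x_i$, split off the rows $\lambda x_i$, and merge everything else.

Let $t_0<1$ be the largest $t$ for which $\mathfrak M^t$ is private. Run the algorithm just constructed with probability $p=1/(2k)$, run $\mathfrak M^{t_0}$ otherwise, and merge their $i$-th outputs for each $i\le k$. The result is private and has rows
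$$\rho y_1,\ \dots,\ \rho y_k,\ (1-\rho)\vec1,\qquad\rho=1-p+p\lambda>1-1/k.\tag{5}$$
Here $y_1,\dots,y_k$ are the rows of $\mathfrak M^t$ for $t=((1-p)t_0+p\lambda)/\rho>t_0$. They are linearly independent because $t>0$, and $\mathfrak M^t$ is not private.

Let $C$ be the privacy cone generated by the $y_i$. Choose linear functions $c_i$ with $c_i(y_i)=1$ and $c_i(y_j)=0$ for $j\ne i$. For $K\ge1$ put
$$g_K(x)=\sum_{i=1}^k\Big(c_i(x)-K\sum_{j\ne i}c_j(x)\Big)_+.$$
The algorithm (5) has rows in $C$ and utility at least $k\rho>k-1$. By (ii), some private algorithm with at most $k$ rows, all in $C$, also has utility above $k-1$.

Each $c_i$ is nonnegative on these rows and sums to $1$ over them. Each of the $k$ terms of $g_K$ therefore contributes at most $1$ in total, so every term is positive on some row. No row makes two terms positive. Hence there are exactly $k$ rows, and they can be labeled $y'_1,\dots,y'_k$ so that $c_j(y'_i)\le1/K$ for $j\ne i$.

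As $K\to\infty$, we get $y'_i\to y_i$. Closedness makes $\mathfrak M^t$ private, a contradiction.

**Step 2:** Let $\mathfrak M$ have finitely many nonzero rows $x_i\in C_0$. Each vertex of the polytope $\{w\ge0:\sum_iw_ix_i=\vec1\}$ gives an algorithm with linearly independent nonzero rows, which is private by Step 1. The algorithm $\mathfrak M$ is a post-processing of a mixture of these, so it is private.

**Step 3:** Choose a row $z$ of a private algorithm in the relative interior of $C_0$. Merging the other rows shows that $\vec1-z\in C_0$, so $\vec1$ is also in the relative interior.

If $\mathfrak M$ has finitely many rows in the closure of $C_0$, then $\mathfrak M^t$ has rows in $C_0$ for every $t<1$. By Step 2 and closedness, $\mathfrak M$ is private. Algorithms with countably many rows follow by merging tails and taking limits. Thus $\mathfrak{Priv}$ is the conic definition given by the closure of $C_0$. □
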